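# A Sharp Rate for Virtual Particle SVGD without Tail Assumptions, and Its Extension to Reused Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual Particle SVGD (VP-SVGD) is a stochastic variant of Stein Variational Gradient Descent whose outputs are conditionally i.i.d. Das and Nagaraj, who introduced it, showed that after $T$ steps with batch size $K$ the law of the outputs has squared Kernel Stein Discrepancy $O(d^{2/3}/(KT)^{1/3})$ for sub-Gaussian targets, with smaller exponents for heavier tails. We prove that the same algorithm converges at the rate $(KT)^{-1/2}$, with no condition on the tails of the target and no decay condition on the kernel. For radial kernels the bound is $O(d/\sqrt{KT}+d/T)$. It holds with high probability, and the confidence level affects only a lower-order term. We give a matching lower bound for constant step sizes. We then prove the same bound, plus $O(d/n)$, for Global Batch SVGD (GB-SVGD) with $n$ particles. This gives the Monte Carlo rate $d/n$ for every batch size $K\le n$, in place of $d^{2/3}/n^{1/6}$, and confirms a conjecture of Das and Nagaraj about the regime $n\ll KT$. Both algorithms reach discrepancy $\epsilon$ with $O(\epsilon^{-4})$ gradient evaluations. The best earlier bounds we know, for these algorithms and for SVGD itself, need $O(\epsilon^{-6})$.

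## 1 Introduction

We consider sampling from a density $\pi^\star\propto e^{-F}$ on $\mathbb R^d$, given access to $\nabla F$. Stein Variational Gradient Descent (SVGD) [1] fixes a positive definite kernel $k$ and moves $n$ particles by

$$x^{(i)}_{t+1}=x^{(i)}_t-\frac\gamma n\sum_{j=1}^n h(x^{(i)}_t,x^{(j)}_t),\qquad h(x,y)=k(x,y)\nabla F(y)-\nabla_2k(x,y).$$

Its accuracy is usually measured by the Kernel Stein Discrepancy (KSD).

With infinitely many particles, the averaged squared KSD decays as $1/T$ [2, 3]. Liu, Ghosh, Lu and Nowicki [4] recently proved this assuming only a quadratic upper bound on $F$. With finitely many particles, the first rate was of order $1/\log\log n$ [5]. Banerjee, Balasubramanian and Ghosal [6] improved it to $1/n$, and [4] obtained $1/n$ without a growth condition in $T=n^2$ iterations. The last result costs $n^3\asymp\epsilon^{-6}$ gradient evaluations for a KSD of $\epsilon$.

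Das and Nagaraj [7] replace the sum over all particles by a small batch that all particles share. In VP-SVGD each batch consists of fresh particles. Their main theorem assumes $F(x)\ge d_1\|x\|^\alpha-d_2$ and a quadratically decaying kernel. It bounds the expected squared KSD of the conditional law of the outputs by

$$O\big(d^{1-\eta}/(KT)^\eta\big),\qquad \eta=\frac{\alpha}{2(1+\alpha)}\le\frac13. \tag{1}$$

At best this again costs $\epsilon^{-6}$ gradients. The exponent tends to zero with $\alpha$, and targets with polynomial tails are excluded.

We show that the correct exponent is $1/2$ and that it is attained whatever the tails. The loss in (1) comes from bounding the variance of a batch by the farthest position any particle could reach. We bound the variance by the KL divergence to the target, and prove that this divergence stays bounded throughout the run.

### 1.1 Contributions

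| Result | Algorithm | Target | Particles | Gradients | Interactions |
|---|---|---|---|---|---|
| [7] | VP-SVGD | smooth, sub-Gaussian | $d/\epsilon^4$ | $d^2/\epsilon^6$ | $d^4/\epsilon^{12}$ |
| [7] | VP-SVGD | smooth, sub-exponential | $d^2/\epsilon^6$ | $d^3/\epsilon^8$ | $d^6/\epsilon^{16}$ |
| [7] | GB-SVGD | smooth, sub-Gaussian | $d^4/\epsilon^{12}$ | $d^2/\epsilon^6$ | $d^6/\epsilon^{18}$ |
| [4] | SVGD | smooth | $d/\epsilon^2$ | $d^3/\epsilon^6$ | $d^4/\epsilon^8$ |
| **Corollary 2** | **VP-SVGD** | **upper smooth** | $d/\epsilon^2$ | $d^2/\epsilon^4$ | $d^4/\epsilon^8$ |
| **Theorem 3** | **GB-SVGD** | **smooth** | $d/\epsilon^2$ | $d^2/\epsilon^4$ | $d^3/\epsilon^6$ |

*Table 1. Cost of bringing the empirical measure of the output particles within KSD $\epsilon$ of the target. Gradients are distinct evaluations of $\nabla F$. Interactions are evaluations of $h$, which is the count that [7] calls oracle complexity. We take a radial kernel and, as in [7], treat the smoothness and kernel bounds as constants and the initial divergence as $O(d)$. The earlier bounds hold in expectation and ours with high probability.*

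**A sharp rate for VP-SVGD.** Theorem 1 replaces (1) by a bound with leading term $d/\sqrt{KT}$, without changing the algorithm. It removes the growth and kernel decay conditions, and needs neither two-sided smoothness nor a compactly supported initialization. It therefore covers Cauchy targets, all finite Gaussian mixtures, and inverse multiquadric kernels. Under the assumptions of [7] the rate also holds in expectation (Corollary 1).

**Matching lower bounds.** Theorem 2 shows that no constant step size gives a better worst-case dependence on $d$, $K$ and $T$ over radial kernels. The exponent $1/2$ is already sharp for a one-dimensional Gaussian target with the Gaussian kernel.

**Reusing particles.** GB-SVGD draws its batches from the $n$ output particles. The analysis in [7] requires $n>KT$, and its authors conjecture that better rates hold even when $n\ll KT$. Theorem 3 proves this. With $KT=n^2$ it gives the Monte Carlo rate, even for $K=1$.

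### 1.2 Technical Challenges

**Unbounded batches.** The KL descent inequality needs each update to be invertible, and this fails if a batch has very large gradients. Bounded KL divergence controls only their second moment. At the step size $\gamma\asymp\sqrt{K/T}$, that is too little for a union bound over $T$ steps. We obtain higher moments by following one particle and separating its displacement into a drift and a martingale.

**Dependence between particles.** Once particles are reused, they are no longer conditionally independent. The joint update on $\mathbb R^{nd}$ also need not be injective. We prove that it is injective on the configurations with a moderate batch, and use a change of measure restricted to those configurations.

## 2 Notation and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\lesssim$ for inequality up to a universal constant. The kernel $k$ is always symmetric, positive semidefinite and $C^2$. Its reproducing kernel Hilbert space is $\mathcal H_0$, and $\mathcal H=\mathcal H_0^d$. For a probability measure $\mu$ that integrates $\|\nabla F\|$, let

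$$h_\mu=\int h(\cdot,y)\,d\mu(y)\in\mathcal H,\qquad \mathsf{KSD}(\mu)=\|h_\mu\|_{\mathcal H}.$$

This is the KSD between $\mu$ and $\pi^\star$ used in [7].

**Organization.** Sections 3–5 give the background, algorithms and assumptions. Section 6 states the results and Section 7 outlines the argument. The appendices contain complete proofs.

## 3 Background on Population-Limit SVGD

With infinitely many particles, SVGD is the recursion $\mu_{t+1}=(I-\gamma h_{\mu_t})_\#\mu_t$. Its analysis rests on an inequality of the form

$$\mathsf{KL}\big((I-\gamma g)_\#\mu\,\|\,\pi^\star\big)\le\mathsf{KL}(\mu\|\pi^\star)-\gamma\langle h_\mu,g\rangle_{\mathcal H}+C\gamma^2\|g\|_{\mathcal H}^2, \tag{2}$$

valid when $\gamma\|g\|_{\mathcal H}$ is small [2, 3]. Taking $g=h_\mu$ and summing gives the rate $1/T$. To verify the smallness condition, [3] uses a transport inequality, while [4] bounds $\int\|\nabla F\|\,d\mu$ in terms of $\mathsf{KL}(\mu\|\pi^\star)$. In the population limit the divergence decreases at every step. This is no longer true when $g$ is a random estimate of $h_\mu$.

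## 4 Algorithms and Intuition

Both algorithms of [7] start from i.i.d. particles with law $\mu_0$. At step $t=0,\dots,T-1$ they select a batch $z_{t,1},\dots,z_{t,K}$ of current positions and move every particle by

$$x_{t+1}=x_t-\gamma g_t(x_t),\qquad g_t=\frac1K\sum_{l=1}^Kh(\cdot,z_{t,l}).$$

The output is taken at an independent time $S$, uniform on $\{0,\dots,T-1\}$.

**VP-SVGD.** There are $KT+n$ particles, and $z_{t,l}=x_t^{(Kt+l)}$. The first $KT$ particles are called virtual, and the last $n$ form the output. Let $\mathcal F_t$ be generated by the first $Kt$ initial positions, and set $\mu_{t+1}=(I-\gamma g_t)_\#\mu_t$.

A particle with index above $Kt$ has been moved by an $\mathcal F_t$-measurable map, from a starting point independent of $\mathcal F_t$. Such particles are therefore i.i.d. with law $\mu_t$ given $\mathcal F_t$. Given $\mathcal F_T$ and $S$, the outputs are i.i.d. with law $\mu_S$.

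**GB-SVGD with replacement.** There are $n$ particles, all of which are output. The batch indices are i.i.d. uniform on $\{1,\dots,n\}$. Let $\hat\nu_t$ be the empirical measure at time $t$, and let $\mathcal F_t$ be generated by the initial positions and the indices drawn before step $t$. The other sampling scheme in [7] makes one pass through a permutation, so it does not apply when $KT>n$.

**A common description.** Put $\rho_t=\mu_t$ for VP-SVGD and $\rho_t=\hat\nu_t$ for GB-SVGD, and let $h_t=h_{\rho_t}$. In both cases the batch is i.i.d. from $\rho_t$ given $\mathcal F_t$, so $\mathbb E[g_t\mid\mathcal F_t]=h_t$. If the variance of $g_t$ stays of order $d/K$, then (2) suggests an error $d/(\gamma T)+\gamma d/K$. The minimum over $\gamma$ has order $d/\sqrt{KT}$.

## 5 Assumptions

**Assumption 1 (Upper smoothness).** $F$ is $C^1$, and $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

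This holds when $\nabla F$ is $L$-Lipschitz. It also holds for every finite Gaussian mixture [4]. Together with integrability of $e^{-F}$, it implies $\inf F>-\infty$ (Lemma 5).

**Assumption 2 (Kernel).** There are $B>0$ and $\kappa\in[d^{-1/2},1]$ such that, for all $y$ and all unit vectors $v$,

$$\|k(\cdot,y)\|_{\mathcal H_0}\le B,\qquad \|\langle v,\nabla_2k(\cdot,y)\rangle\|_{\mathcal H_0}\le\kappa B\sqrt L.$$

Assumption 3 of [7] bounds both $\|k(\cdot,y)\|_{\mathcal H_0}$ and $\|\nabla_2k(\cdot,y)\|_{\mathcal H}$ by $B$. After increasing $L$ to at least $1$, it implies Assumption 2 with $\kappa=1$. For a radial kernel it implies Assumption 2 with $\kappa=d^{-1/2}$, because $\nabla_1\nabla_2k(y,y)$ is then a multiple of the identity with trace at most $B^2$. Our rates for radial kernels refer to this case.

**Assumption 3 (Initialization).** $\mathsf{KL}(\mu_0\|\pi^\star)\le\Delta$ and $\log\int e^{(F-\inf F)/4}\,d\mu_0\le\Delta$.

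Every compactly supported $\mu_0$ with finite KL divergence satisfies this for some $\Delta$. The next assumption is used only for GB-SVGD.

**Assumption 4.** $\nabla F$ is $L$-Lipschitz, $k$ is translation invariant, and $\mu_0\le e^\Delta\pi^\star$.

The initialization recommended in [7] is uniform on the ball of radius $\sqrt{d/L}$ about the origin, where $\|\nabla F(0)\|\le\sqrt L$. With $F$ normalized so that $\pi^\star=e^{-F}$, it meets all our conditions on $\mu_0$ with

$$\Delta=F(0)+\tfrac d2\log\tfrac L{2\pi}+d+1. \tag{3}$$

This is checked in Appendix B. Up to an additive $1/2$, it is the bound on the initial KL divergence that [7] treats as $O(d)$. We follow that convention when quoting rates in terms of $d$.

## 6 Results

Fix $\delta\in(0,1)$, and let $c\in(0,1)$ be a sufficiently small universal constant. Define

$$\Lambda=\Delta+d,\qquad p=2+\log\frac{KT}\delta,\qquad \gamma_*=\frac c{LB^2}\min\left\{\sqrt{\frac KT},\ \frac1{\kappa\sqrt\Lambda},\ \frac K{\kappa^2\Lambda p^3}\right\}.$$

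### 6.1 VP-SVGD

**Theorem 1 (Convergence of VP-SVGD).** *Let Assumptions 1–3 hold, let $K,T\ge1$, and let $0<\gamma\le\gamma_*$. With probability at least $1-\delta$ over the virtual particles,*

$$\frac1T\sum_{t<T}\mathsf{KSD}^2(\mu_t)\le\frac{40\Lambda}{\gamma T}\qquad\text{and}\qquad\max_{t\le T}\mathsf{KL}(\mu_t\|\pi^\star)\le20\Lambda.$$

*For $\gamma=\gamma_*$, the first bound is at most a universal constant times*

$$LB^2\left(\frac\Lambda{\sqrt{KT}}+\frac{\kappa\Lambda^{3/2}}T+\frac{\kappa^2\Lambda^2p^3}{KT}\right). \tag{4}$$

**Convergence rates.** For a radial kernel, $\Delta=O(d)$ and fixed $\delta$, the bound (4) is $O(d/\sqrt{KT}+d/T)$. For a general kernel the second term is $d^{3/2}/T$, which is the population-limit rate of [3].

The main theorem of [7] is stated in expectation. Under its hypotheses, our rate holds in that form too.

**Corollary 1 (Rate in expectation).** *Let Assumptions 1–5 of [7] hold with any $\alpha\in(0,2]$, and use the uniform initialization above. For a suitable constant step size,*

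$$\mathbb E\,\mathsf{KSD}^2(\mu_S)=O\left(\frac d{\sqrt{KT}}+\frac{\kappa d^{3/2}}T+\frac{\kappa^2d^2\log^3(2dKT)}{KT}\right),$$

*where $O$ hides problem-dependent constants, as in (1).*

**Comparison with prior work.** For $\alpha=2$, the bound (1) is $(d^2/KT)^{1/3}$, and for smaller $\alpha$ its exponent is worse. Our leading term is $(d^2/KT)^{1/2}$ for every $\alpha$.

**Corollary 2 (Empirical measure).** *Let $\hat\mu^{(n)}$ be the empirical measure of the outputs. Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*

$$\mathbb E\big[\mathsf{KSD}^2(\hat\mu^{(n)})\mid\mathcal F_T\big]\le\frac{40\Lambda}{\gamma T}+\frac{160LB^2\Lambda}n.$$

The second term does not grow with $T$. A long enough run therefore gives $O(d/n)$, whereas [7, Corollary 1] gives $O(\sqrt{d/n}+d/n)$ for sub-Gaussian targets.

**Theorem 2 (Lower bounds for VP-SVGD).**

*(a) Let $d,K,T\ge1$ and $\gamma>0$ be arbitrary, and put $\tau=\min\{\sqrt{KT},T\}$. For the kernel $k\equiv1$, there are Gaussian measures $\pi^\star$ and $\mu_0$ satisfying Assumptions 1–3 with $L=B=1$, $\kappa=d^{-1/2}$ and $\Delta=d$, such that*

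$$\min_{t\le T}\mathbb E\,\mathsf{KSD}^2(\mu_t)\ge\frac d{16\tau},\qquad \mathbb P\left(\frac1T\sum_{t<T}\mathsf{KSD}^2(\mu_t)\ge\frac d{32\tau}\right)\ge\frac1{12}.$$

*(b) Let $d=1$, $\pi^\star=\mathcal N(0,1)$, $k(x,y)=e^{-(x-y)^2/2}$ and $\mu_0=\mathsf{Uniform}[0,1]$. There are universal constants $\gamma_0,c_0>0$ such that, for all $K,T\ge1$ and $0<\gamma\le\gamma_0$,*

$$\mathbb E\,\mathsf{KSD}^2(\mu_S)\ge c_0/\sqrt{KT}.$$

Part (a) matches the rate $d/\sqrt{KT}+d/T$ in all three parameters. It applies to every iterate, so discarding a burn-in period does not help in the worst case. Its kernel is degenerate, however. Part (b) shows that the exponent is also sharp on a standard instance that satisfies every assumption of [7].

### 6.2 GB-SVGD

**Theorem 3 (Convergence of GB-SVGD).** *Let Assumptions 1–4 hold. Let $1\le K\le n$, $T\ge1$ and $0<\gamma\le\min\{\gamma_*,\,n/(LB^2T)\}$. With probability at least $1-\delta-(T+1)e^{-2n\Lambda}$,*

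$$\frac1T\sum_{t<T}\mathsf{KSD}^2(\hat\nu_t)\le\frac{40\Lambda}{\gamma T}.$$

*For the largest allowed step size, this is at most a universal constant times the sum of (4) and $LB^2\Lambda/n$.*

**Comparison with prior work.** Take a radial kernel, $\Delta=O(d)$, a fixed $\delta$, any $K\le n$, and $T=\lceil n^2/K\rceil$. The bound is then $O(d/n)$. The rate in [7, Corollary 2] is $O(d^{2/3}/n^{1/6}+d/n)$ for sub-Gaussian targets. Theorem 3 reaches the accuracy proved for SVGD in [4] with $O(n^2)$ gradients in place of $n^3$.

**Oracle complexity.** Both algorithms evaluate at most $KT$ gradients. VP-SVGD uses at most $KT(KT+n)$ interactions, and GB-SVGD uses $KTn$. Choosing $n\asymp d/\epsilon^2$, $K\le n$ and $KT\asymp n^2$ gives the last two rows of Table 1.

## 7 Proof Sketch

By rescaling we may assume $L=B=1$ (Appendix A). Then $\|h(\cdot,x)\|_{\mathcal H}\le s(x):=\sqrt d+\|\nabla F(x)\|$. Define

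$$\sigma_t^2=\int s^2\,d\rho_t,\qquad a_t=\frac1K\sum_ls(z_{t,l}),\qquad q_t=\frac1K\sum_ls(z_{t,l})^2.$$

We have $\|h_t\|_{\mathcal H}\le\sigma_t$ and $\|g_t\|_{\mathcal H}\le a_t$, and the conditional variance of $g_t$ is at most $\sigma_t^2/K$. Call step $t$ **regular** if $\gamma\kappa a_t\le1/8$. We track

$$U_t=6\Lambda+\sum_{u<t}\Big(-\gamma\langle h_u,g_u\rangle_{\mathcal H}+3\gamma^2\|g_u\|_{\mathcal H}^2+\frac{4\gamma^2q_u}K\Big).$$

The first task is to show that $U_t$ controls the variance. That is, we need the event

$$\mathcal E=\big\{\sigma_t^2\le8U_t\ \text{ for every }t\le T\text{ such that steps }0,\dots,t-1\text{ are regular}\big\}.$$

**Lemma 1.** *For VP-SVGD under Assumptions 1–3, if steps $0,\dots,t-1$ are regular, then $\sigma_t^2/8\le\mathsf{KL}(\mu_t\|\pi^\star)+d\le U_t$. In particular, $\mathbb P(\mathcal E)=1$.*

This combines (2) with the fact that $\nabla F$ is sub-Gaussian under $\pi^\star$, even when $\pi^\star$ has heavy tails.

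**Lemma 2.** *For GB-SVGD under Assumptions 1–4, if $K\le n$, $\gamma\le1/8$ and $\gamma T\le n$, then $\mathbb P(\mathcal E)\ge1-(T+1)e^{-2n\Lambda}$.*

Here we compare the joint law of the particles with $(\pi^\star)^{\otimes n}$, an idea due to [6]. We use it along individual trajectories, which lets us restrict attention to regular steps.

The second task is to show that a bounded variance keeps $U_t$ bounded and the steps regular.

**Lemma 3.** *Let Assumptions 1–3 hold and let $\gamma\le\gamma_*$. For either algorithm there is an event $\mathcal E'$ of probability at least $1-\delta$ such that, on $\mathcal E\cap\mathcal E'$, every step is regular and*

$$0\le U_t\le20\Lambda-\frac\gamma2\sum_{u<t}\|h_u\|_{\mathcal H}^2\qquad\text{for all }t\le T.$$

Theorems 1 and 3 follow by taking $t=T$.

## 8 Conclusion

With a constant step size, VP-SVGD has worst-case squared KSD of order $(KT)^{-1/2}$ for $K\le T$, and no tail condition is needed to attain it. Reusing $n$ particles adds only the Monte Carlo error $d/n$ to the bound. Our upper bounds concern a random iterate, with a step size chosen for a given horizon. Our lower bounds do not cover varying step sizes or modified updates. We have also not determined whether GB-SVGD admits the same bound under upper smoothness alone.

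## Appendix A. Additional Notation and Normalization

Change variables to $\sqrt L\,x$ and divide the kernel by $B^2$. The algorithms keep their form, with step size $\gamma LB^2$. The assumptions now hold with $L=B=1$ and the same $\kappa$ and $\Delta$, and squared KSDs are divided by $LB^2$. It therefore suffices to prove Theorems 1 and 3 and Corollary 2 for $L=B=1$, which we assume unless stated otherwise.

The reproducing property for values and first derivatives gives, for $f\in\mathcal H$,

$$\|f(x)\|\le\|f\|_{\mathcal H},\qquad\|\nabla f(x)\|_{\rm HS}\le\kappa\|f\|_{\mathcal H},\qquad\langle f,h(\cdot,x)\rangle_{\mathcal H}=\langle\nabla F(x),f(x)\rangle-\operatorname{div}f(x). \tag{5}$$

For the second inequality, each component satisfies $\|\nabla f_i(x)\|\le\kappa\|f_i\|_{\mathcal H_0}$, and we sum the squares. We also have $\|h(\cdot,x)\|_{\mathcal H}\le\|\nabla F(x)\|+\kappa\sqrt d\le s(x)$.

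For a random element $Y$ of a normed space, $\|Y\|_{L^p}$ is the $L^p$ norm of its norm. Constants hidden in $\lesssim$ never depend on $c$.

## Appendix B. Preliminaries

The sub-Gaussianity of the score is known [8, 9]. We include a proof of the form we need.

**Lemma 4.** *We have $\int e^{s^2/8}\,d\pi^\star\le e^d$. Consequently $\int s^2\,d\mu\le8\,(\mathsf{KL}(\mu\|\pi^\star)+d)$ for every $\mu$.*

*Proof.* Assumption 1 gives $\langle v,\nabla F(x)\rangle-F(x)\le\|v\|^2/2-F(x-v)$. Exponentiating and integrating in $x$ yields

$$\int e^{\langle v,\nabla F\rangle}\,d\pi^\star\le e^{\|v\|^2/2}.$$

Averaging over $v\sim\mathcal N(0,I/2)$ gives $\int e^{\|\nabla F\|^2/4}\,d\pi^\star\le2^{d/2}$. The first claim follows because $s^2/8\le d/4+\|\nabla F\|^2/4$. The second follows from the Donsker–Varadhan inequality. ∎

**Lemma 5.** *$F$ is bounded below. The function $r=\sqrt d+\sqrt{2(F-\inf F)}$ is $1$-Lipschitz and satisfies $s\le r$. For $p\ge2$, we have $\|r\|_{L^p(\mu_0)}\lesssim\sqrt{p\Lambda}$.*

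*Proof.* Normalize $F$ so that $\int e^{-F}=1$. Integrating the lower bound on $e^{-F(y)}$ from Assumption 1 gives $1\ge e^{-F(x)}(2\pi)^{d/2}$. Hence $\inf F\ge\frac d2\log2\pi$.

Let $b=\sqrt{2(F-\inf F)}$. Taking $y=x-\nabla F(x)$ in Assumption 1 gives $\|\nabla F(x)\|\le b(x)$. A second use of the assumption gives $b(y)^2\le(b(x)+\|y-x\|)^2$, so $b$ is $1$-Lipschitz.

By Assumption 3 and Markov's inequality, $\mu_0(b^2/8>\Delta+u)\le e^{-u}$. Thus $\|b^2/8\|_{L^{p/2}(\mu_0)}\le\Delta+p$, which proves the last claim. ∎

Each update moves all points by a bounded amount, so Lemma 5 shows that every $\mu_t$ integrates all powers of $s$. In particular, $h_t$ is well defined.

**Verification of (3).** In the original units, the proof above gives $\inf F\ge-\frac d2\log\frac L{2\pi}$. On the ball of radius $\sqrt{d/L}$ we have $F\le F(0)+\frac12+d$. Since $\Gamma(d/2+1)\le e^{1/2}(d/2)^{d/2}$, the ball has volume at least $e^{-1/2}(2\pi/L)^{d/2}$. Hence both $F-\inf F$ and $\log(\mu_0/\pi^\star)$ are at most (3) on the ball.

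**Lemma 6.** *Let $J$ be a real square matrix with spectral radius at most $1/2$, and let $J'$ have the same characteristic polynomial. Then $\det(I-J)>0$ and*

$$-\log\det(I-J)\le\operatorname{tr}J+\|J'\|_{\rm HS}^2.$$

*Proof.* For complex $|\lambda|\le1/2$, we have $|\log(1-\lambda)+\lambda|\le|\lambda|^2$. Sum this over the eigenvalues, which are real or occur in conjugate pairs. Then apply Schur's inequality $\sum_i|\lambda_i|^2\le\|J'\|_{\rm HS}^2$. ∎

**Lemma 7.** *Let $\eta_1,\dots,\eta_m$ be martingale differences in a separable Hilbert space, with $p\ge2$ and $m\le e^p$. Suppose that their conditional second moments sum to at most a constant $v$ almost surely. Then*

$$\Big\|\max_{j\le m}\|\eta_1+\dots+\eta_j\|\Big\|_{L^p}\lesssim\sqrt{pv}+p\max_j\|\eta_j\|_{L^p}.$$

*Proof.* The Rosenthal–Burkholder inequality of Pinelis [10, Theorem 4.1] bounds the left side by a universal constant times $\sqrt{pv}+p\,\|\max_j\|\eta_j\|\|_{L^p}$. The last norm is at most $m^{1/p}\max_j\|\eta_j\|_{L^p}$, and $m^{1/p}\le e$. ∎

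## Appendix C. Analysis of VP-SVGD

### C.1 Population-Level Dynamics: Proof of Lemma 1

We derive (2) with explicit constants, following [2, 3]. Suppose that step $u$ is regular and that $\mathsf{KL}(\mu_u\|\pi^\star)<\infty$. By (5), $\gamma g_u$ is $\frac18$-Lipschitz, so $I-\gamma g_u$ is a $C^1$ diffeomorphism. For $\mu_u$-almost every $x$,

$$\begin{aligned}\log\frac{\mu_{u+1}}{\pi^\star}\big(x-\gamma g_u(x)\big)-\log\frac{\mu_u}{\pi^\star}(x)&=F\big(x-\gamma g_u(x)\big)-F(x)-\log\det\big(I-\gamma\nabla g_u(x)\big)\\&\le-\gamma\langle g_u,h(\cdot,x)\rangle_{\mathcal H}+\tfrac32\gamma^2\|g_u\|_{\mathcal H}^2.\end{aligned}$$

The inequality uses Assumption 1, Lemma 6 and (5). Integrating against $\mu_u$ and summing over $u<t$ gives $\mathsf{KL}(\mu_t\|\pi^\star)+d\le U_t$. Lemma 4 gives the bound on $\sigma_t^2$. ∎

### C.2 Controlling the Noise: Proof of Lemma 3

This proof applies to both algorithms. Put $\theta=\gamma/K$. Since $\kappa^2\Lambda\ge1$, the condition $\gamma\le\gamma_*$ implies

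$$\theta\gamma T\le c^2,\qquad\gamma\le\gamma\kappa\sqrt\Lambda\le c,\qquad\theta p^3\le\theta\kappa^2\Lambda p^3\le c. \tag{6}$$

Let $\varepsilon_{t,l}=h(\cdot,z_{t,l})-h_t$ and $e_t=g_t-h_t$, so that $\gamma e_t=\theta\sum_l\varepsilon_{t,l}$. Define

$$\chi_t=\mathbf 1\Big\{\max_{u\le t}\sigma_u^2\le160\Lambda\ \text{ and }\ \gamma\sum_{u\le t}\|h_u\|_{\mathcal H}^2\le41\Lambda\Big\}.$$

This indicator is $\mathcal F_t$-measurable and nonincreasing in $t$. Therefore

$$\chi_t\,\mathbb E\big[\|\varepsilon_{t,l}\|_{\mathcal H}^2\mid\mathcal F_t\big]\le160\Lambda,\qquad\gamma\sum_{t<T}\chi_t\|h_t\|_{\mathcal H}^2\le41\Lambda. \tag{7}$$

**Step 1: moments of one particle.** For VP-SVGD, let $y_t$ be the position of a fixed output particle. For GB-SVGD, let $y_t$ be the position of a particle whose index is chosen uniformly and independently. In both cases:

- $y_0\sim\mu_0$ and $y_{t+1}=y_t-\gamma g_t(y_t)$;
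- given $\mathcal F_t$, the point $y_t$ has law $\rho_t$;
- given $\mathcal F_t$ and $y_0$, the batch at time $t$ is still i.i.d. from $\rho_t$.

All martingales below reveal the batch elements one at a time, starting step $t$ from the information in $\mathcal F_t$ and $y_0$. They have at most $KT\le e^p$ increments.

Set $M=\max_{t<T}\|\chi_tr(y_t)\|_{L^p}$. Because $z_{t,l}$ and $y_t$ have the same conditional law, Jensen's inequality gives

$$\|\chi_ts(z_{t,l})\|_{L^p}\le M,\qquad\|\chi_t\varepsilon_{t,l}\|_{L^p}\le2M. \tag{8}$$

Also, $r(y_{t+1})\le r(y_t)+\gamma a_t$ gives $\|r(y_{t+1})\|_{L^p}\le(1+\gamma)\|r(y_t)\|_{L^p}$. Hence $M<\infty$.

When $\chi_t=1$, Lemma 5 and (5) give

$$r(y_t)\le r(y_0)+\gamma\sum_{u<t}\chi_u\|h_u\|_{\mathcal H}+\Big\|\theta\sum_{u<t}\sum_l\chi_u\varepsilon_{u,l}(y_u)\Big\|.$$

By (7) and Cauchy–Schwarz, the middle term is at most $\sqrt{41\gamma T\Lambda}$. The last term is the norm of a martingale whose conditional second moments sum to at most $160\theta^2KT\Lambda\le160\Lambda$. Lemmas 5 and 7 and (8) now yield

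$$M\lesssim\sqrt{p\Lambda}+\sqrt{\gamma T\Lambda}+p\theta M.$$

Since $p\theta\le c$, the last term can be absorbed for small $c$. By (6),

$$\theta M\lesssim\sqrt{\theta\Lambda}\,\big(\sqrt{\theta p}+\sqrt{\theta\gamma T}\big)\lesssim\sqrt{\theta\Lambda}\le\frac{\sqrt c}{\kappa p^{3/2}}. \tag{9}$$

**Step 2: concentration.** Fix $t<T$. Each of $\gamma\chi_te_t$ and $\gamma\chi_t(a_t-\int s\,d\rho_t)$ is a sum of $K$ martingale differences. Their conditional second moments sum to at most $160\gamma\theta\Lambda$, and each has $L^p$ norm at most $2\theta M$. Lemma 7 and (9) give

$$\|\gamma\chi_te_t\|_{L^p}+\Big\|\gamma\chi_t\Big(a_t-\int s\,d\rho_t\Big)\Big\|_{L^p}\lesssim p\sqrt{\theta\Lambda}\le\frac{\sqrt c}{\kappa\sqrt p}. \tag{10}$$

Next let $Q_t=\gamma\sum_{u<t}\chi_u\langle h_u,e_u\rangle_{\mathcal H}$. Its increments are $\theta\chi_u\langle h_u,\varepsilon_{u,l}\rangle_{\mathcal H}$. By (7), their conditional second moments sum to at most $160\cdot41\,\theta\Lambda^2$. By (8), each has $L^p$ norm at most $2\theta M\sqrt{160\Lambda}$. Hence

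$$\Big\|\max_{t\le T}|Q_t|\Big\|_{L^p}\lesssim p\sqrt\theta\,\Lambda\le\sqrt c\,\Lambda. \tag{11}$$

A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Apply this to the $2T$ variables in (10), the variable in (11), and the $KT$ variables $\theta\chi_ts(z_{t,l})$. For small $c$, outside an event of probability at most $4KTe^{-p}$, we have $\max_t|Q_t|\le\Lambda$ and, whenever $t<T$ and $\chi_t=1$,

$$\gamma\|e_t\|_{\mathcal H}\le\frac1{2\kappa\sqrt p},\qquad\gamma\Big|a_t-\int s\,d\rho_t\Big|\le\frac1{16\kappa},\qquad\theta\max_ls(z_{t,l})\le\frac1{\kappa p}. \tag{12}$$

For such $t$, we also have $\gamma\kappa\int s\,d\rho_t\le\gamma\kappa\sqrt{160\Lambda}\le1/16$ by (6). Thus $\chi_t=1$ implies that step $t$ is regular.

**Step 3: quadratic terms.** Let $Z_t=\chi_t\gamma^2(\|e_t\|_{\mathcal H}^2+q_t/K)$ and $Y_t=\min\{pZ_t/\Lambda,1\}$. We have $\mathbb E[Z_t\mid\mathcal F_t]\le320\gamma\theta\Lambda$. Since $e^y\le1+2y$ on $[0,1]$,

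$$\mathbb E[e^{Y_t}\mid\mathcal F_t]\le e^{640p\gamma\theta},\qquad\text{so}\qquad\mathbb E\,e^{\sum_{t<T}Y_t}\le e^{640c^2p}\le e^p.$$

Therefore $\sum_{t<T}Y_t\le2p$ with probability at least $1-e^{-p}$. Let $\mathcal E'$ be the event on which this and the conclusions of Step 2 hold. Its complement has probability at most $5KTe^{-p}\le\delta$.

On $\mathcal E'$, if $\chi_t=1$, then regularity and (12) give

$$\frac{\gamma^2q_t}K\le\gamma a_t\cdot\theta\max_ls(z_{t,l})\le\frac1{8\kappa^2p}.$$

It follows that $Z_t\le1/(\kappa^2p)\le\Lambda/p$ for all $t<T$. The truncation in $Y_t$ is therefore inactive, and $\sum_{t<T}Z_t\le2\Lambda$.

**Step 4: induction.** Work on $\mathcal E\cap\mathcal E'$. Fix $t\le T$ and suppose that $\chi_u=1$ for all $u<t$, which is vacuous for $t=0$. Steps $0,\dots,t-1$ are then regular, so $0\le\sigma_t^2\le8U_t$. Substituting $g_u=h_u+e_u$ and using $\gamma\le1/12$, we obtain

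$$U_t\le6\Lambda-(\gamma-6\gamma^2)\sum_{u<t}\|h_u\|_{\mathcal H}^2-Q_t+6\sum_{u<t}Z_u\le20\Lambda-\frac\gamma2\sum_{u<t}\|h_u\|_{\mathcal H}^2.$$

Hence $\sigma_t^2\le160\Lambda$ and $\gamma\sum_{u<t}\|h_u\|_{\mathcal H}^2\le40\Lambda$. Moreover, $\gamma\|h_t\|_{\mathcal H}^2\le160c\Lambda\le\Lambda$. Thus $\chi_t=1$, which completes the induction. ∎

### C.3 Proofs of Theorem 1 and Its Corollaries

**Theorem 1.** By Lemmas 1 and 3, with probability at least $1-\delta$ all steps are regular and

$$\mathsf{KL}(\mu_t\|\pi^\star)+d+\frac\gamma2\sum_{u<t}\mathsf{KSD}^2(\mu_u)\le20\Lambda\qquad\text{for all }t\le T. \tag{13}$$

This event depends only on the virtual particles, and it implies both bounds. Substituting $\gamma_*$ gives (4). ∎

**Corollary 1.** We use the original units. Lemma 2 of [7] states that, under the assumptions of that paper and for $\gamma\le1/(2A_1L)$, almost surely

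$$\|g_t\|_{\mathcal H}\le\zeta_0+\zeta_1(\gamma T)^{1/\alpha}+\zeta_2(\gamma^2T)^{1/\alpha}+\zeta_3R^{2/\alpha}.$$

Here $A_1$ is the kernel decay constant, $R=\sqrt{d/L}$, and the $\zeta_i$ are problem-dependent constants. Let $\xi$ be one plus the right side evaluated at $\gamma=1/(2A_1L)$. Then $\xi$ is polynomially bounded in $d$ and $T$, and $\mathsf{KSD}(\mu_t)=\|\mathbb E[g_t\mid\mathcal F_t]\|_{\mathcal H}\le\xi$ almost surely.

Take $\delta=1/(2KT\xi^2)$ and $\gamma=\min\{\gamma_*,1/(2A_1L)\}$. Theorem 1 gives

$$\mathbb E\,\mathsf{KSD}^2(\mu_S)\le\frac{40\Lambda}{\gamma T}+\frac1{2KT}.$$

The claim follows from $p=O(\log(2dKT))$, $\Lambda=O(d)$ and $\kappa\sqrt d\ge1$. ∎

**Corollary 2.** Given $\mathcal F_T$ and $S$, the function $h_{\hat\mu^{(n)}}$ is an average of $n$ i.i.d. elements of $\mathcal H$. They have mean $h_S$ and second moment at most $\sigma_S^2$. Its expected squared norm is therefore at most $\|h_S\|_{\mathcal H}^2+\sigma_S^2/n$. On the event (13), Lemma 4 gives $\sigma_S^2\le160\Lambda$. Now average over $S$. ∎

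## Appendix D. Analysis of GB-SVGD

Let $\Pi=(\pi^\star)^{\otimes n}$. Represent a batch by the probability vector $w$, where $Kw_j$ is the number of times index $j$ is drawn. For $X=(x_1,\dots,x_n)$, define

$$g_X=\sum_jw_jh(\cdot,x_j),\quad h_X=\frac1n\sum_ih(\cdot,x_i),\quad a(X)=\sum_jw_js(x_j),\quad q(X)=\sum_jw_js(x_j)^2.$$

The update is $\Phi_w(X)_i=x_i-\gamma g_X(x_i)$. The step is regular on the set $\mathcal R_w=\{X:\gamma\kappa a(X)\le1/8\}$. Put

$$D_w(X)=-\gamma\langle h_X,g_X\rangle_{\mathcal H}+3\gamma^2\|g_X\|_{\mathcal H}^2+\frac{4\gamma^2q(X)+3\gamma d}n.$$

### D.1 A Change of Measure for One Step

**Lemma 8.** *Let Assumptions 2 and 4 hold and let $\gamma\le1/8$. For every measurable $\psi\ge0$,*

$$\int_{\mathcal R_w}\psi(\Phi_w(X))\,e^{-nD_w(X)}\,d\Pi(X)\le\int\psi\,d\Pi.$$

*Proof.* Assumption 2 gives $|k|\le1$, $\|\nabla_2k\|\le\kappa$ and $\|\nabla_1\nabla_2k\|_{\rm op}\le1$. Translation invariance and symmetry give $\nabla_2^2k=-\nabla_1\nabla_2k$ and $\nabla_2k(x,x)=0$.

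*Injectivity.* These bounds and the Lipschitz continuity of $\nabla F$ imply

$$\|h(z,x)-h(z,x')\|\le\big(\kappa\|\nabla F(x)\|+2\big)\|x-x'\|.$$

Write $\|X\|_\infty=\max_i\|x_i\|$. For $X\in\mathcal R_w$ and arbitrary $X'$,

$$\begin{aligned}\gamma\|g_X(x_i)-g_{X'}(x_i')\|&\le\gamma\|g_X(x_i)-g_X(x_i')\|+\gamma\|g_X(x_i')-g_{X'}(x_i')\|\\&\le\gamma\big(2\kappa a(X)+2\big)\|X-X'\|_\infty\le\tfrac12\|X-X'\|_\infty.\end{aligned} \tag{14}$$

Hence $\Phi_w$ is injective on $\mathcal R_w$.

*The Jacobian.* The map $\Phi_w$ is locally Lipschitz. For almost every $X$, Rademacher's theorem shows that $\nabla F$ is differentiable at every $x_j$. Fix such an $X\in\mathcal R_w$, and let $J=I-\nabla\Phi_w(X)$. By (14), $J$ has operator norm at most $1/2$ with respect to $\|\cdot\|_\infty$, so its spectral radius is at most $1/2$.

In $d\times d$ blocks, $J=\gamma(P+NW)$, where $P=\operatorname{diag}(\nabla g_X(x_i))$, $W=\operatorname{diag}(w_jI_d)$ and

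$$N_{ij}=k(x_i,x_j)\nabla^2F(x_j)+\nabla F(x_j)\nabla_2k(x_i,x_j)^\top-\nabla_2^2k(x_i,x_j).$$

We have $\operatorname{tr}N_{jj}\le2d$ and $\|N_{ij}\|_{\rm HS}\le\sqrt d+s(x_j)$.

The matrix $J'=\gamma(P+W^{1/2}NW^{1/2})$ has the same characteristic polynomial as $J$. If all $w_j>0$, this follows by conjugating with $W^{1/2}$, which commutes with $P$. The general case follows by continuity in $W$, with $P$ and $N$ held fixed. Using (5),

$$\operatorname{tr}J\le\gamma\sum_i\operatorname{div}g_X(x_i)+2\gamma d,$$

$$\|J'\|_{\rm HS}^2\le2\gamma^2\Big(n\|g_X\|_{\mathcal H}^2+\sum_{i,j}w_iw_j\|N_{ij}\|_{\rm HS}^2\Big)\le\gamma^2\big(2n\|g_X\|_{\mathcal H}^2+4d+4q(X)\big).$$

*The density ratio.* Smoothness gives

$$\log\frac{\Pi(X)}{\Pi(\Phi_w(X))}\le-\gamma\sum_i\langle\nabla F(x_i),g_X(x_i)\rangle+\frac{n\gamma^2}2\|g_X\|_{\mathcal H}^2.$$

Combine this with Lemma 6, the identity in (5), and $4\gamma^2d\le\gamma d$. For almost every $X\in\mathcal R_w$, we obtain

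$$\Pi(X)\,e^{-nD_w(X)}\le\Pi(\Phi_w(X))\det\nabla\Phi_w(X).$$

Multiply by $\psi(\Phi_w(X))$ and integrate over $\mathcal R_w$. The area formula for locally Lipschitz maps and injectivity on $\mathcal R_w$ give the claim. ∎

### D.2 Proofs of Lemma 2 and Theorem 3

Condition on all the batch indices, which are independent of the initial configuration $X_0$. Write $\Phi_u,\mathcal R_u,D_u$ for the objects attached to batch $u$, and $X_u$ for the configuration at time $u$. Fix $t\le T$ and define, backwards in $u$,

$$\psi_t(X)=\exp\Big(\frac18\sum_is(x_i)^2\Big),\qquad\psi_u=\mathbf 1_{\mathcal R_u}\,e^{-nD_u}\,(\psi_{u+1}\circ\Phi_u).$$

Lemmas 8 and 4 give $\int\psi_0\,d\Pi\le\int\psi_t\,d\Pi\le e^{nd}$. Since $\mu_0^{\otimes n}\le e^{n\Delta}\Pi$,

$$\mathbb E\left[\mathbf 1\{\text{steps }0,\dots,t-1\text{ are regular}\}\exp\Big(\frac{n\sigma_t^2}8-n\sum_{u<t}D_u(X_u)\Big)\right]=\mathbb E\,\psi_0(X_0)\le e^{n\Lambda}.$$

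By Markov's inequality, outside an event of probability at most $e^{-2n\Lambda}$, regularity of those steps implies

$$\frac{\sigma_t^2}8\le3\Lambda+\sum_{u<t}D_u(X_u)\le U_t.$$

The last inequality uses $K\le n$ and $3\gamma Td/n\le3\Lambda$. A union bound over $t=0,\dots,T$ proves Lemma 2.

Under the hypotheses of Theorem 3, both Lemma 2 and Lemma 3 apply. On $\mathcal E\cap\mathcal E'$, the case $t=T$ of Lemma 3 gives $\frac\gamma2\sum_{t<T}\mathsf{KSD}^2(\hat\nu_t)\le20\Lambda$. ∎

## Appendix E. Lower Bounds: Proof of Theorem 2

### E.1 Part (a)

For $\lambda\in(0,1]$, take $\pi^\star=\mathcal N(0,I/\lambda)$ and $\mu_0=\mathcal N(m_0,I/\lambda)$ with $\lambda\|m_0\|^2=d$. The two quantities in Assumption 3 equal $d/2$ and $\frac d2\log\frac43+\frac d6$, so we may take $\Delta=d$.

Since $h(x,y)=\lambda y$, each update is a translation. Thus $\mu_t=\mathcal N(m_t,I/\lambda)$, where

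$$m_{t+1}=(1-\gamma\lambda)m_t-\gamma\sqrt\lambda\,G_t$$

and the $G_t$ are i.i.d. $\mathcal N(0,I/K)$. We have $\mathsf{KSD}^2(\mu_t)=\lambda^2\|m_t\|^2$. Its expectation $v_t$ satisfies

$$v_0=\lambda d,\qquad v_{t+1}=(1-\gamma\lambda)^2v_t+\gamma^2\lambda^3d/K.$$

We choose $\lambda$ according to the step size.

- If $\gamma T\le2\tau$, take $\lambda=1/(4\tau)$. Then $(1-\gamma\lambda)^t\ge1-\gamma\lambda T\ge1/2$, so $v_t\ge d/(16\tau)$.
- If $\gamma T>2\tau$ and $\tau=T$, take $\lambda=1$. Then $\gamma>2$, so $v_t\ge d$.
- If $\gamma T>2\tau$ and $\tau=\sqrt{KT}$, take $\lambda=1$. Then $\gamma^2d/K\ge2\gamma d/\tau$. Since $(1-\gamma)^2+2\gamma\ge1$, induction gives $v_t\ge d/\tau$.

This proves the first bound. The average $A=\frac1T\sum_{t<T}\mathsf{KSD}^2(\mu_t)$ is a sum of squares of Gaussian variables. Every real Gaussian variable $G$ satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$, so Minkowski's inequality gives $\mathbb EA^2\le3(\mathbb EA)^2$. The Paley–Zygmund inequality yields $\mathbb P(A\ge\mathbb EA/2)\ge1/12$. ∎

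### E.2 Part (b)

Here $h(x,y)=(2y-x)e^{-(x-y)^2/2}$, so $|h(x,y)|\le2+|x|$. Define

$$\varphi(y)=h(0,y)=2ye^{-y^2/2},\qquad m_t=\int\varphi\,d\mu_t=h_t(0),\qquad H_t=\mathsf{KSD}^2(\mu_t).$$

Then $|m_t|\le\min\{2,\sqrt{H_t}\}$ and $m_0>0$. We show that the batch noise keeps increasing $m_t^2$ unless $H_t$ is large. Below, $C$ denotes a universal constant that may change between lines.

**The noise does not vanish near the target.** Let

$$V(\mu)=\operatorname{Var}_{Y\sim\mu}\Big(\int\varphi'(x)h(x,Y)\,d\mu(x)\Big).$$

The function $\varphi'(x)h(x,y)$ is bounded and continuous, so $V$ is continuous under weak convergence.

For $\mu=\pi^\star$, the variable inside the variance is $Yb(Y)-b'(Y)$, where $b(y)=\int\varphi'(x)k(x,y)\,d\pi^\star(x)$. By Gaussian integration by parts, its covariance with $Y$ is $\mathbb Eb(Y)$. This is a positive multiple of

$$\int\varphi'(x)e^{-3x^2/4}\,dx=\frac32\int x\varphi(x)e^{-3x^2/4}\,dx>0.$$

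Hence $v_*:=V(\pi^\star)/2>0$.

Let $\mu$ have a finite first moment and characteristic function $f$. The representation $k(x,y)=\int e^{i\omega(x-y)}\,d\pi^\star(\omega)$ gives

$$\mathsf{KSD}^2(\mu)=\int|f'(\omega)+\omega f(\omega)|^2\,d\pi^\star(\omega).$$

We also have $e^{\omega^2/2}f(\omega)-1=\int_0^\omega e^{u^2/2}(f'(u)+uf(u))\,du$. By Cauchy–Schwarz and Lévy's continuity theorem, $\mathsf{KSD}(\mu)\to0$ therefore implies $\mu\to\pi^\star$ weakly. So $V(\mu)\ge v_*$ whenever $\mathsf{KSD}(\mu)$ is below a universal threshold. As $V\ge0$, it follows that for every such $\mu$, whatever its KSD,

$$V(\mu)\ge v_*-C\,\mathsf{KSD}^2(\mu). \tag{15}$$

**One step.** Let $\gamma\le1/2$. Every point between $x$ and $x-\gamma g_t(x)$ has modulus at least $|x|/2-1$. At such points, $|\varphi''|\le C(2+|x|)^{-2}$. Taylor's theorem gives $m_{t+1}=m_t-\gamma\ell_t+\eta_t$, where

$$\ell_t=\int\varphi'g_t\,d\mu_t,\qquad|\eta_t|\le C\gamma^2\beta_t,\qquad\beta_t=\int\frac{g_t(x)^2}{(2+|x|)^2}\,d\mu_t(x)\le1.$$

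Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Since the batch is conditionally i.i.d.,

$$|\mathbb E_t\ell_t|\le C\sqrt{H_t},\qquad\mathbb E_t\ell_t^2\ge\frac{V(\mu_t)}K,\qquad\mathbb E_t\beta_t^2\le\mathbb E_t\beta_t\le H_t+\frac1K.$$

Expand $m_{t+1}^2$, and use $(\gamma\ell_t-\eta_t)^2\ge\gamma^2\ell_t^2/2-\eta_t^2$ together with the bounds on $|m_t|$. This gives

$$\mathbb E_tm_{t+1}^2\ge m_t^2-C\gamma H_t+\frac{\gamma^2}K\Big(\frac{V(\mu_t)}2-C\sqrt{H_t}-C\gamma^2\Big).$$

Apply (15), bound $C\sqrt{H_t}$ by $v_*/8$ plus a multiple of $H_t$, and choose $\gamma_0\le1/2$ with $C\gamma_0^2\le v_*/8$. For $\gamma\le\gamma_0$,

$$\mathbb E_tm_{t+1}^2\ge m_t^2-C\gamma H_t+\frac{v_*\gamma^2}{4K}.$$

**Summation.** Let $\bar H=\frac1T\sum_{t<T}\mathbb EH_t=\mathbb E\,\mathsf{KSD}^2(\mu_S)$. For every $t<T$,

$$\mathbb EH_t\ge\mathbb Em_t^2\ge m_0^2-C\gamma T\bar H+\frac{v_*\gamma^2t}{4K}.$$

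Averaging over $t$ and using $\gamma^2/K\le1$ gives $(1+\gamma T)\bar H\gtrsim1+\gamma^2T/K$. With $x=\gamma\sqrt{T/K}$, we have

$$1+\gamma T\le\sqrt{KT}\,(1+x)\le2\sqrt{KT}\,(1+x^2).$$

Hence $\bar H\gtrsim1/\sqrt{KT}$. ∎

## Appendix F. Literature Review

The two algorithms, and the description of VP-SVGD through conditional laws, are due to Das and Nagaraj [7]. The descent inequality is that of [2, 3]. Upper smoothness, and the control of gradients by KL divergence, were used for population-limit SVGD in [4]. The comparison of the joint law with the product target, including the self-interaction term of order $d/n$, comes from [6]. The finite-particle results of [4, 6] concern full batches and need at least $n^2$ iterations to reach squared KSD of order $1/n$.

Bounding the gradient noise by the objective is familiar in the analysis of SGD [11]. So is stopping the process when the objective becomes large [12]. Lemma 3 follows this pattern. Theorem 2(a) reduces to SGD on a quadratic and is in the spirit of the lower bounds in [13].

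Li et al. [14] study a different random batch method, in which the particles are partitioned into interacting groups, and compare it with SVGD over a finite time horizon. Finite-particle guarantees in stronger metrics are known when the dynamics are modified by a resolvent [15] or by Langevin noise [16]. We are not aware of an earlier improvement of the rates in [7] for VP-SVGD or GB-SVGD.
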